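\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\Dm}{\mathop\lozenge}
\newcommand{\cost}[1]{\lVert #1\rVert}
\newcommand{\MPplus}{MPLang$^+$}

\title{On the cost of translating \\ message-passing neural networks into MPLang}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every message-passing neural network (MPNN) can be written as an
expression in the language MPLang. We show that, on real-valued
features, this translation is necessarily exponential. For each $n$ we
give a ReLU network of width six that computes $n$ scalar sums over
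neighbors, and whose cheapest expression has exactly $2^n-1$ summation
operators. The lower bound allows arbitrary continuous activation
functions. It holds already on one undirected tree, depending on $n$,
with features in $[-1,1]$, and even if only the sign of the output, or
an error below one, is required. If expressions may apply continuous
functions of several variables, the worst-case number of summation
operators is exactly $\prod_i(1+w_i)-1$, where the $w_i$ are the ranks
of the network's aggregation matrices. In contrast, when the features
come from a finite set, one summation operator per layer is enough.
\end{abstract}

\section{Introduction}

A neural network is a circuit: once a value has been computed, it can be
used any number of times. A query is usually a piece of text, in which a
value that is needed twice is written twice. So, when a class of
networks has been matched with a query language, it remains to find out
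how long the queries must be.

For message-passing neural networks (MPNNs) \cite{gilmer}, such a match
was established by Geerts, Steegmans and Van den Bussche \cite{gsv}.
Their language MPLang builds numerical node features by affine
combinations, by continuous activation functions, and by an operator
$\Dm$ that sums a feature over the neighbors of a node. They prove that,
with ReLU as the only activation function, expressions and networks
define the same transformations. They also convert arbitrary expressions
into networks, exactly or approximately, on graphs of bounded degree
with features from a compact domain.

The direction from networks to expressions is the easy one
\cite[Proposition~3.5]{gsv}: substitute the expressions for each layer
into those for the next. It is also the expensive one. A layer uses its
input both at the node itself and at the neighbors, so the number of
occurrences of $\Dm$ can double with every layer. We call this number
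the \emph{cost} of an expression.

There are reasons to hope for a better translation. An expression may
apply any continuous function, and one real number can encode many
values. On undirected graphs, a node can moreover send information to
its neighbors and have them adapt their replies. Can these features of
MPLang replace the sharing of subexpressions? Our findings are as
follows.
\begin{enumerate}
\item
They can if the input features come from a finite set. An MPNN with $n$
aggregating layers then has an expression of cost $n$, valid on all
graphs (Theorem~\ref{thmfinite}).
\item
They cannot if the features range over $[-1,1]$. We first show this on
directed trees, for an explicit ReLU-MPNN with $2n+1$ layers of width
six that computes $n$ scalar neighbor sums. Its obvious expression has
cost $2^n-1$. Every cheaper expression returns equal values on two
inputs on which the network returns $1$ and $-1$
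(Theorem~\ref{thmdir}).
\item
The same is true on a single undirected tree, which depends on the
network but not on the expression (Theorem~\ref{thmmain}). This is our
main result. For aggregation matrices of ranks $w_1,\dots,w_n$ the bound
is $\prod_i(1+w_i)-1$. It holds even if expressions may apply continuous
functions of several variables, and for that language it is the exact
worst case (Corollary~\ref{cormain}).
\end{enumerate}
Thus the equivalence proved in \cite{gsv} cannot be improved to a
polynomial one. Nor is there a polynomial translation under the three
relaxations studied there: other activation functions, bounded degree
with compact features, and approximation. Here the degree bound is
allowed to depend on the network. We prove no exponential lower bound
for one fixed degree.

After reviewing earlier work in Section~\ref{secrel}, we give the
definitions, the hard networks and the upper bound in
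Section~\ref{secdefs}. The three theorems occupy
Sections~\ref{secfinite}, \ref{secdir} and~\ref{secundir}, and
Section~\ref{seconc} lists what remains open. Beyond elementary
analysis, the proofs use only Brouwer's fixed point theorem and Tietze's
extension theorem.

\section{Related work} \label{secrel}

The comparison of graph neural networks with logics, uniformly over all
graphs, goes back to Barcel\'o et al.\ \cite{barcelo}. Recent work on
MPLang compares activation functions: ReLU is stronger than eventually
constant activations, for numerical queries \cite{logicalview} and also
for Boolean ones \cite{booleanpower}. Rosenbluth, Toenshoff and Grohe
\cite{rosenbluth} compare aggregation functions. These results say what
can be expressed. We know of no published lower bound on the cost of
translating MPNNs into MPLang.

Succinctness is well studied for Boolean modal logics \cite{french,hella}.
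The closest result to ours is by Berkholz, Kuske and Schwarz \cite{bks},
who also count occurrences of $\Dm$. They show that eliminating
bi-implication can increase this number exponentially, whereas with
shared subformulas the elimination would be cheap. Bounds of this kind
rely on a subformula having a truth value. Theorem~\ref{thmfinite} shows
that they have no counterpart for MPLang on colored graphs, so a
different kind of argument is needed.

Continuity does restrict what a sum can transmit. Wagstaff et al.\
\cite{wagstaff19,wagstaff22} show that one round of continuous sum
pooling needs dimension $N$ to represent, or to approximate, all
continuous functions on multisets of $N$ reals. Corso et al.\
\cite{corso} prove a similar bound for general aggregators. Such results
bound the number of reals that a node must receive. They apply to
networks and expressions alike, and in our basic example $n$ reals
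suffice. We have to show instead that the same information must be
computed in many places of an expression.

Our proof combines three known tools. The first is the construction by
which Banakh, Jab{\l}o\'nska and Jab{\l}o\'nski \cite[Theorem~4]{bjj}
show that a sum of continua in independent directions has interior
points; Lemma~\ref{lemarcs} is a quantitative form of it for paths. The
second is the use of difference operators to annihilate sums of ridge
functions \cite{diaconis,pinkus}. The third is the principle that a
continuous map into a space of low dimension has a large fiber; see
Karasev \cite{karasev}. Lemma~\ref{lemfiber} is an instance of it, which
we derive from the shifted grids of Kolmogorov and Ostrand
\cite{ostrand}. We include proofs of the versions we need.

\section{Models and languages} \label{secdefs}

We recall the setting of \cite{gsv}, add measures of size for networks
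and expressions, and define the networks used in the lower bound.
Throughout, $|s|$ is the maximum norm of a vector $s$, and
$[k]=\{1,\dots,k\}$.

\subsection{Graphs and feature maps}

Graphs are finite, undirected and loop-free, except for the directed
trees introduced in Section~\ref{secdir}. We write $N(v)$ for the set of
neighbors of a node $v$. A $d$-dimensional \emph{feature map} on $G$
assigns a vector $\chi(v)\in\R^d$ to each node. A \emph{global feature
map transformer} (GFMT) $T$ turns every graph $G$ with a $d$-dimensional
feature map $\chi$ into a new feature map $T(G)(\chi)$ on $G$. Networks
and expressions are \emph{equivalent} if they define the same GFMT\@.
They are \emph{equivalent over $X\subseteq\R^d$} if they agree on all
graphs whenever all features lie in $X$.

\subsection{Message-passing neural networks}

A \emph{layer} consists of matrices $W_1$ and $W_2$, a vector $b$, and a
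continuous function $\sigma:\R\to\R$, applied to each component. It
replaces the feature vector of each node $v$ by
\[
\sigma\Bigl(W_1\chi(v)+W_2\sum_{u\in N(v)}\chi(u)+b\Bigr).
\]
An \emph{MPNN} is a sequence of layers of matching dimensions. In this
paper the last layer always has output dimension one. The \emph{width}
is the largest dimension that occurs. In a \emph{ReLU-MPNN} all layers
use $\ReLU(t)=\max(0,t)$, except that the last may use the identity.

A layer is \emph{aggregating} if $W_2\neq0$. The \emph{profile} of an
MPNN is the sequence $(w_1,\dots,w_n)$ of the ranks of $W_2$ in its
aggregating layers. A network with this profile can be evaluated with
$w_1+\dots+w_n$ scalar neighbor sums. For $0\le i\le n$ we put
\[
q_i=w_1+\dots+w_i,\qquad C_i=(1+w_1)\cdots(1+w_i),
\]
so that $q_0=0$ and $C_0=1$. Note that
\begin{equation}\label{eqC}
C_i-1=w_1C_0+w_2C_1+\dots+w_iC_{i-1}.
\end{equation}

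\subsection{MPLang and the cost of an expression}

MPLang has the expressions
\[
e::=1\mid P_i\mid ae\mid e+e\mid f(e)\mid\Dm e,
\]
with $a\in\R$ and $f:\R\to\R$ continuous. At a node $v$, the expression
$P_i$ returns the $i$-th component of $\chi(v)$, and
\[
(\Dm e)(G)(\chi)(v)=\sum_{u\in N(v)}e(G)(\chi)(u).
\]
The other operations act on the values at $v$. The extension
\emph{\MPplus} also allows $g(e_1,\dots,e_k)$, for any $k$ and any
continuous $g:\R^k\to\R$. From now on, an \emph{expression} without
further qualification is an \MPplus{} expression.

The \emph{cost} $\cost e$ is the number of occurrences of $\Dm$ in $e$.
All other operations are free, so a lower bound on cost is also a lower
bound on length. The \emph{weight} of a list $e_1,\dots,e_k$ of
expressions is $\sum_j(1+\cost{e_j})$.

By merging all operations outside the scope of any $\Dm$, we can write
every expression as
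\begin{equation}\label{eqnf}
e=g(P_1,\dots,P_d,\Dm e_1,\dots,\Dm e_k)
\end{equation}
with $g$ continuous. We call $e_1,\dots,e_k$ the \emph{messages} of $e$.
The weight of this list is $\cost e$.

\subsection{A family of networks}

Consider the function
\[
\tau(t)=4\ReLU(t-1)-8\ReLU(t-\tfrac12)+8\ReLU(t+\tfrac12)-4\ReLU(t+1).
\]
It is odd, positive on $(0,1)$, and zero for $|t|\ge1$. Its maximum is
$\tau(\frac12)=2$. Given positive integers $w_1,\dots,w_n$, define MPLang
expressions by
\[
z_0=P_1,\qquad
z_l=z_{l-1}+\sum_{r=1}^{w_l}\tau\bigl(\Dm\tau(r\,z_{l-1})\bigr)
\quad(1\le l\le n).
\]
Since $1+\cost{z_l}=(1+w_l)(1+\cost{z_{l-1}})$, we have
$\cost{z_n}=C_n-1$.

\begin{proposition}\label{propnet}
The expression $z_n$ is equivalent to a ReLU-MPNN with $2n+1$ layers,
width $4\max_l w_l+2$, and profile $(w_1,\dots,w_n)$.
\end{proposition}
\begin{proof}
Suppose that $z_{l-1}$ is a linear function of the current feature
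vector. Let $r$ range over $[w_l]$ and $c$ over $\{\pm\frac12,\pm1\}$. A
non-aggregating layer computes $\ReLU(\pm z_{l-1})$ and all
$\ReLU(rz_{l-1}+c)$. Both $z_{l-1}$ and the $\tau(rz_{l-1})$ are linear
in its output. Hence a second layer, with $W_2$ of rank $w_l$, computes
$\ReLU(\pm z_{l-1})$ and all $\ReLU(\Dm\tau(rz_{l-1})+c)$. Now $z_l$ is
linear in the current feature vector. A final identity layer outputs
$z_n$.
\end{proof}

\begin{example}
For the profile $(1,\dots,1)$, the network applies the residual block
$z\mapsto z+\tau(\Dm\tau(z))$ a total of $n$ times. It has width six,
while $\cost{z_n}=2^n-1$.
\end{example}

\subsection{Unfolding a network}

No network with the same profile needs a higher cost than $\cost{z_n}$:

\begin{proposition}\label{propupper}
Every MPNN with profile $(w_1,\dots,w_n)$ is equivalent to an \MPplus{}
expression of cost $C_n-1$.
\end{proposition}
\begin{proof}
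We go through the layers and maintain a list $e_1,\dots,e_k$ such that
the current feature vector is a continuous function of the input
features and $\Dm e_1,\dots,\Dm e_k$. After $i$ aggregating layers the
list will have weight $C_i-1$. It starts empty, and non-aggregating
layers leave it unchanged.

In the $i$-th aggregating layer, factor $W_2=AA'$, where $A'$ has $w_i$
rows. Each component of $A'$ times the current feature vector is an
expression of the form~\eqref{eqnf}, of cost $C_{i-1}-1$. Append these
$w_i$ expressions to the list. The output of the layer then has the
required form, and the new weight is $C_{i-1}-1+w_iC_{i-1}=C_i-1$.
\end{proof}

\section{From MPNN to MPLang over finitely many features}
\label{secfinite}

On colored graphs, Proposition~\ref{propupper} is very far from optimal.

\begin{theorem}\label{thmfinite}
Let $X\subseteq\R^d$ be finite. Every MPNN with $n$ aggregating layers
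is equivalent over $X$ to an MPLang expression of cost $n$.
\end{theorem}

The proof uses the familiar injective encoding of multisets by sums
\cite{zaheer,xu}, in the form of Matula's numbering of trees by primes
\cite{matula}. The point to observe is that each round needs to mention
the previous round only once.

\begin{proof}
Let $M=|X|$. Some linear function is injective on $X$, so there is an
MPLang expression $c_0$ of cost zero that maps $X$ bijectively to $[M]$.
Let $\pi:\R\to\R$ be continuous, with $\pi(k)$ the logarithm of the
$k$-th prime for $k=1,2,\dots$ Put
\[
c_{i+1}=c_0+M\exp\bigl(\Dm\pi(c_i)\bigr).
\]
Then $c_i$ has cost $i$ and takes positive integer values. By unique
factorization, the value of $c_{i+1}$ at $v$ determines, and is
determined by, $\chi(v)$ together with the multiset of values of $c_i$
on $N(v)$. Here and below, the dependence is the same for all graphs.

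By induction, $c_{i+1}$ determines $c_i$ at the same node. This is clear
for $i=0$. For $i>0$, the multiset of values of $c_i$ on $N(v)$
determines that of $c_{i-1}$, which together with $\chi(v)$ determines
$c_i$ at $v$. A second induction now shows that the feature vector of
$v$ after $i$ aggregating layers is a function of $c_i$ at $v$. So the
output is $f(c_n)$, for a function $f$ on a set of integers. Any such
function extends continuously to $\R$.
\end{proof}

\section{Real features on directed trees} \label{secdir}

In this section and the next, features are one-dimensional and lie in
$[-1,1]$. We fix a profile $(w_1,\dots,w_n)$ with $n\ge1$, and put
\[
K=C_n,\qquad \kappa=3(K+1)^2.
\]

A \emph{directed tree} $B$ is a finite rooted tree in which $\Dm$ sums
over the children of a node only. Its feature maps form the cube
$Y_B=[-1,1]^{V(B)}$. For an expression $e$, the value at the root is a
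continuous function $e[B]:Y_B\to\R$.

\begin{theorem}\label{thmdir}
There is a directed tree $B$ such that, for every \MPplus{} expression
$e$ with $\cost e<C_n-1$, there are $y,y'\in Y_B$ with
\[
e[B](y)=e[B](y'),\qquad z_n[B](y)=1,\qquad z_n[B](y')=-1.
\]
\end{theorem}

The idea is that a sum over many children defeats every nonlinear
encoding. To learn the sum of some quantity, an expression must have
that quantity, approximately, in the linear span of its messages and the
constants. Independent quantities thus need separate messages, and we
will see that each of these has to solve a smaller instance of the same
problem.

\subsection{Sums of values of a continuous map}

In the next three lemmas, $Y$ is a cube $[-1,1]^m$.

\begin{lemma}\label{lemarcs}
Let $\varphi:Y\to\R^k$ be continuous with $\varphi(0)=0$. Let $V$ be the
linear span of $\varphi(Y)$, and $r=\dim V$. There are
$a_1,\dots,a_r\in Y$ whose images form a basis of $V$, such that the
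following holds for the maximum norm $|\cdot|_V$ in that basis.
\begin{enumerate}
\item $|\varphi(y)|_V\le1$ for all $y\in Y$.
\item Every $c\in V$ can be written as
$\sum_{j=1}^r n_j\varphi(a_j)+\sum_{j=1}^r\varphi(y_j)$, with $y_j\in Y$
and integers $n_j$ satisfying $|n_j|\le|c|_V+2r+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The case $r=0$ is trivial. Otherwise, choose the $a_j$ to maximize the
absolute value of the determinant of $\varphi(a_1),\dots,\varphi(a_r)$
in $V$. The first claim follows from Cramer's rule.

Identify $V$ with $\R^r$, so that $\varphi(a_j)$ is the $j$-th unit
vector $u_j$. The curve
\[
\gamma_j(t)=\lfloor t\rfloor u_j+\varphi\bigl((t-\lfloor t\rfloor)a_j\bigr)
\qquad(t\in\R)
\]
is continuous, also at the integers, and $|\gamma_j(t)-tu_j|\le2$. Hence
the continuous map $t\mapsto c+t-\sum_j\gamma_j(t_j)$ sends the cube
$c+[-2r,2r]^r$ into itself. By Brouwer's theorem it has a fixed point
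$t$, and then $c=\sum_j\gamma_j(t_j)$. Take $n_j=\lfloor t_j\rfloor$ and
$y_j=(t_j-n_j)a_j$.
\end{proof}

\begin{lemma}\label{lemcover}
Let $\varphi:Y\to\R^k$ be continuous and odd, with linearly independent
components. For every $R>0$ there is $N_0\ge1$ such that every
$s\in\R^k$ with $|s|\le R$ is a sum of exactly $N_0$ values of $\varphi$.
\end{lemma}
\begin{proof}
Lemma~\ref{lemarcs} applies with $V=\R^k$, and the $n_j$ are bounded for
$|s|\le R$. For negative $n_j$ use $-\varphi(a_j)=\varphi(-a_j)$, and
pad the sum with $\varphi(0)=0$.
\end{proof}

Call a function $\psi:Y\to\R$ \emph{$\eta$-far} from
$\varphi_1,\dots,\varphi_k$ if its uniform distance to every function
$\alpha_0+\sum_j\alpha_j\varphi_j$, with $\alpha_0,\dots,\alpha_k\in\R$,
is at least $\eta$. The next lemma says that the sum of such a $\psi$
can be changed without changing the sums of the $\varphi_j$. It is
essential that the number of summands does not depend on the functions.

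\begin{lemma}\label{lemtrade}
Let $\varphi:Y\to\R^k$ and $\psi:Y\to\R$ be continuous, with $k\le K$,
and let $\psi$ be $\eta$-far from the components of $\varphi$. There are
lists $A$ and $A'$, each of $\kappa$ points of $Y$, with
\[
\sum_{y\in A}\varphi(y)=\sum_{y\in A'}\varphi(y)
\qquad\text{and}\qquad
\Bigl|\sum_{y\in A}\psi(y)-\sum_{y\in A'}\psi(y)\Bigr|\ge\eta.
\]
\end{lemma}
\begin{proof}
Neither the hypothesis nor the conclusion changes if we subtract a
constant from $\varphi$, or an affine function of $\varphi$ from $\psi$.
So we may assume that $\varphi(0)=0$ and, with $a_1,\dots,a_r$ from
Lemma~\ref{lemarcs}, that $\psi$ vanishes at $0,a_1,\dots,a_r$. Let
$|\psi|$ attain its maximum $H\ge\eta$ at $y^*$. By Lemma~\ref{lemarcs},
\[
(r+1)\varphi(y^*)=\sum_{j=1}^rn_j\varphi(a_j)+\sum_{j=1}^r\varphi(y_j),
\qquad |n_j|\le3r+2.
\]
Let $A$ consist of $r+1$ copies of $y^*$, and $-n_j$ copies of $a_j$ for
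each negative $n_j$. Let $A'$ consist of $y_1,\dots,y_r$, and $n_j$
copies of $a_j$ for each positive $n_j$. Both lists have at most
$r+1+r(3r+2)\le\kappa$ members; pad them with the point $0$. The sums of
$\varphi$ agree, and the sums of $\psi$ differ by at least
$(r+1)H-rH\ge\eta$.
\end{proof}

\subsection{The messages of the network}

Number the quantities summed by our network as
\[
m_{q_l+r}=\tau(r\,z_l)\qquad(0\le l<n,\ 1\le r\le w_{l+1}),
\]
and call $l$ the \emph{level} of $m_{q_l+r}$. Each $m_j[B]$ is an odd
function with values in $[-2,2]$. Moreover, $z_l$ is equivalent to
$P_1+\sum_{j\le q_l}\tau(\Dm m_j)$.

Let $0\le h<n$ and $c\in\R^{q_{h+1}}$. Consider a node with feature $x$
at which $(\Dm m_1,\dots,\Dm m_{q_h})$ has the value $s$. There,
$\sum_jc_jm_j$ has the value
\[
F_c(x,s)=\sum_{l=0}^{h}\sum_{r=1}^{w_{l+1}}c_{q_l+r}\,
\tau\Bigl(r\Bigl(x+\sum_{j\le q_l}\tau(s_j)\Bigr)\Bigr).
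\]
For a vector $\delta$, let
$(\Delta_\delta F)(x,s)=F(x,s+\delta)-F(x,s)$. These difference
operators commute.

\begin{lemma}\label{lemdiff}
Let $0\le i\le h<n$. Let $c\in\R^{q_{h+1}}$ be nonzero, with its first
$q_i$ entries zero. Let $\delta_1,\dots,\delta_k\in\R^{q_h}$, with
$k\ge0$, each have a nonzero entry among the first $q_i$. Then
$\Delta_{\delta_1}\cdots\Delta_{\delta_k}F_c$ is not constant on
$[-1,1]\times\R^{q_h}$.
\end{lemma}
\begin{proof}
Let $l\ge i$ be the highest level at which $c$ has a nonzero entry, and
let $g(t)=\sum_rc_{q_l+r}\tau(rt)$. Then $g(t)=0$ for $|t|\ge1$. Let $r$
be least with $c_{q_l+r}\ne0$, and fix $x$ strictly between $1/(r+1)$
and $1/r$. Then $g(x)=c_{q_l+r}\tau(rx)\ne0$. If $l=0$, then $i=0$ and
$k=0$, and $F_c(x,s)=g(x)\neq0=F_c(0,s)$, so we are done.

Otherwise let $q=q_l\ge1$, and define $\beta:\R^q\to\R$ by
\[
\beta(s)=\sum_{J\subseteq[q]}(-1)^{q-|J|}\,
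g\Bigl(x+\sum_{j\in J}\tau(s_j)\Bigr).
\]
If some $|s_j|\ge1$, the terms cancel in pairs. So $\beta$ has bounded
support. It is not identically zero: at $s=(\frac12,\dots,\frac12)$ only
the term for $J=\emptyset$ survives, and this term is $\pm g(x)$.

The difference $F_c(x,s)-\beta(s_1,\dots,s_q)$ is made up of the terms
of $F_c$ of levels below $l$ and the terms of $\beta$ with $J\ne[q]$.
Each of these is independent of at least one of $s_1,\dots,s_q$. Hence
the difference is annihilated by $\Delta_{u_1}\cdots\Delta_{u_q}$, where
the $u_j$ are the unit vectors. If
$\Delta_{\delta_1}\cdots\Delta_{\delta_k}F_c$ were constant, we would
thus get
\[
\Delta_{u_1}\cdots\Delta_{u_q}
\Delta_{\delta'_1}\cdots\Delta_{\delta'_k}\beta=0,
\]
where $\delta'_j\ne0$ consists of the first $q$ entries of $\delta_j$.
But a function with bounded support and a nonzero period is zero. So a
difference operator in a nonzero direction maps every nonzero function
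of bounded support to another such function, a contradiction.
\end{proof}

\subsection{Building the tree}

Let $0\le h\le n$. A directed tree $B$ and a number $\eta>0$ form an
\emph{$h$-hard pair} if
\begin{itemize}
\item[(a)] $m_1[B],\dots,m_{q_h}[B]$ are linearly independent; and
\item[(b)] for every $i\le h$ and every list $e_1,\dots,e_k$ of weight
less than $C_i-1$, some $m_j[B]$ with $j\le q_i$ is $\eta$-far from
$e_1[B],\dots,e_k[B]$.
\end{itemize}
Given such a pair and $i\le h$, let $D_i$ be the set of all
$\delta\in\R^{q_h}$ such that $|\delta|\le4\kappa$ and one of the first
$q_i$ entries of $\delta$ has absolute value at least $\eta$. This set
is compact.

We write $B^N$ for the directed tree with a new root above $N$ copies of
$B$. On this tree we can hide changes from several cheap expressions at
once:

\begin{lemma}\label{lemcube}
Let $(B,\eta)$ be $h$-hard. For each $i\le h$, we can assign a vector
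$\delta(e)\in D_i$ to every expression $e$ of cost less than $C_i-1$, so
that for all $R>0$ and $t\ge1$ there is $N$ with the following property.

Let $i\le h$, let $e_1,\dots,e_k$ with $k\le t$ each have cost less than
$C_i-1$, let $x\in[-1,1]$, and let $s\in\R^{q_h}$ with $|s|\le R$. Then
there are $\chi_I\in Y_{B^N}$, for $I\subseteq[k]$, such that
\begin{enumerate}
\item under $\chi_I$ the root has feature $x$, and
$(\Dm m_1,\dots,\Dm m_{q_h})$ has the value
$s+\sum_{j\in I}\delta(e_j)$ there;
\item $e_j[B^N](\chi_I)=e_j[B^N](\chi_{I\cup\{j\}})$ for all $I$ and $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a list $A$ of points of $Y_B$, let $m(A)\in\R^{q_h}$ be the sum of
$(m_1[B],\dots,m_{q_h}[B])$ over $A$. Suppose $\cost e<C_i-1$. The
messages of $e$ form a list of weight $\cost e$, with at most $K$
members. By (b) and Lemma~\ref{lemtrade}, there are lists $A_e$ and
$A'_e$ of $\kappa$ points of $Y_B$ on which every message of $e$ has the
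same sum, while the sums of some $m_j[B]$ with $j\le q_i$ differ by at
least $\eta$. Then $\delta(e)=m(A'_e)-m(A_e)$ lies in $D_i$.

By (a), Lemma~\ref{lemcover} applies to $(m_1[B],\dots,m_{q_h}[B])$.
Take $N_0$ for the radius $R+2\kappa t$, and let $N=N_0+\kappa t$. To
define $\chi_I$, give the root the feature $x$. For each $j\in[k]$,
reserve $\kappa$ copies of $B$, and give them the feature maps in
$A'_{e_j}$ if $j\in I$, and those in $A_{e_j}$ otherwise. On $N_0$
further copies use a list $A$, independent of $I$, with
$m(A)=s-\sum_jm(A_{e_j})$. All remaining features are zero.

The first property holds by construction. The second follows from
\eqref{eqnf}, since replacing $A_{e_j}$ by $A'_{e_j}$ changes neither
the root feature nor the sum of any message of $e_j$.
\end{proof}

\begin{lemma}\label{lemhard}
For every $h\le n$ there is an $h$-hard pair.
\end{lemma}
\begin{proof}
For $h=0$ both conditions are vacuous, and we take a single node. Let
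$(B,\eta)$ be $h$-hard, with $h<n$.

Consider all choices of $i\le h$, of $k\le K$, of
$\delta_1,\dots,\delta_k\in D_i$, and of $c\in\R^{q_{h+1}}$ with
\begin{equation}\label{eqc}
\sum_j|c_j|=1,\qquad c_j=0\text{ for }j\le q_i.
\end{equation}
For each choice, Lemma~\ref{lemdiff} gives two points at which
$\Delta_{\delta_1}\cdots\Delta_{\delta_k}F_c$ has different values. By
continuity, at least half of this gap remains, at the same two points,
for all nearby $(\delta_1,\dots,\delta_k,c)$. For fixed $i$ and $k$ the
choices form a compact set. So there are $R>0$ and $\gamma>0$ such that,
for every choice, $\Delta_{\delta_1}\cdots\Delta_{\delta_k}F_c$ takes
two values at least $\gamma$ apart on $[-1,1]\times[-R,R]^{q_h}$.

Take $N$ from Lemma~\ref{lemcube} for this $R$ and $t=K$. Put $B'=B^N$
and $\eta'=\gamma/2^{K+1}$. We first show:
\begin{itemize}
\item[$(*)$] If $i\le h$, if $c$ satisfies \eqref{eqc}, and if
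$e_1,\dots,e_k$ with $k\le K$ each have cost less than $C_i-1$, then
$\sum_jc_jm_j[B']$ is $\eta'$-far from $e_1[B'],\dots,e_k[B']$.
\end{itemize}
Indeed, let $\varepsilon$ be the uniform distance between
$\sum_jc_jm_j[B']$ and $\alpha_0+\sum_j\alpha_je_j[B']$. Given
$x\in[-1,1]$ and $|s|\le R$, evaluate both functions at the $\chi_I$ of
Lemma~\ref{lemcube}, and sum over $I$ with signs $(-1)^{k-|I|}$. The
first function yields
$(\Delta_{\delta(e_1)}\cdots\Delta_{\delta(e_k)}F_c)(x,s)$. In the
second, the values of each $e_j$ cancel in pairs, which leaves a number
independent of $x$ and $s$. The two results differ by at most
$2^k\varepsilon$. Hence $\gamma\le2^{k+1}\varepsilon$, proving $(*)$.

We now verify that $(B',\eta')$ is $(h+1)$-hard. Condition (a) follows
from $(*)$ with $i=k=0$. For (b), let $i'\le h+1$ and let
$e_1,\dots,e_k$ have weight less than $C_{i'}-1$. In particular $k\le K$.
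We claim that, for some $i<i'$, fewer than $q_{i'}-q_i$ members of the
list satisfy $1+\cost{e_j}\ge C_i$. Otherwise we could pick $w_{i'}$
members that each contribute at least $C_{i'-1}$ to the weight, then
$w_{i'-1}$ other members that each contribute at least $C_{i'-2}$, and
so on. By \eqref{eqC}, the weight would be at least $C_{i'}-1$.

Fix such an $i$, and call $e_j$ \emph{expensive} if
$1+\cost{e_j}\ge C_i$. Suppose that each $m_j[B']$ with
$q_i<j\le q_{i'}$ has distance less than $\eta'$ to an affine function
$f_j$ of $e_1[B'],\dots,e_k[B']$. There are more such indices $j$ than
expensive members. So some nontrivial linear combination $\sum_jc_jf_j$
gives every expensive member the coefficient zero. Extend $c$ by zeros
and scale it to satisfy \eqref{eqc}. Then $\sum_jc_jm_j[B']$ has
distance less than $\eta'$ to an affine function of members of cost less
than $C_i-1$. This contradicts $(*)$.
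\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmdir}]
Let $(B_0,\eta)$ be $n$-hard. Put $t=\lceil2/\eta\rceil$ and
$R=4\kappa t+1$, take $N$ from Lemma~\ref{lemcube}, and let $B=B_0^N$.

Suppose $\cost e<C_n-1$. Some entry of $\delta(e)\in D_n$, say the
$j$-th, has absolute value at least $\eta$. Let $x=-1$, and let $s$ have
$j$-th entry $\frac12$ and all other entries $R$. Apply
Lemma~\ref{lemcube} with $i=n$ and $e_1=\dots=e_t=e$, and put
$y=\chi_\emptyset$ and $y'=\chi_{[t]}$. Adding the elements of $[t]$ one
at a time shows that $e[B](y)=e[B](y')$.

Recall that $z_n$ is equivalent to $P_1+\sum_{j'}\tau(\Dm m_{j'})$. Thus
$z_n[B](y)=-1+\tau(\frac12)=1$. Every entry of $s+t\delta(e)$ has
absolute value at least $1$, so $z_n[B](y')=-1$.
\end{proof}

\section{Real features on undirected graphs} \label{secundir}

We return to the undirected graphs of \cite{gsv}.

\begin{theorem}\label{thmmain}
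For every profile $(w_1,\dots,w_n)$ there are a finite undirected tree
$G$ and a node $v$ with the following property. For every \MPplus{}
expression $e$ with $\cost e<\prod_i(1+w_i)-1$, there are feature maps
$\chi,\chi':V(G)\to[-1,1]$ with
\[
e(G)(\chi)(v)=e(G)(\chi')(v),\quad
z_n(G)(\chi)(v)=1,\quad z_n(G)(\chi')(v)=-1.
\]
\end{theorem}

The argument of Section~\ref{secdir} does not apply directly, because
the message of a child may now depend on what its parent has learned
about the other children. We will build $G$ so that all information
flowing in the wrong direction is collected in one vector of at most $K$
numbers. The following lemma lets us hold that vector fixed.

\begin{lemma}\label{lemfiber}
Let $Y$ be a cube and let $\mu:Y^{K+1}\to\R^K$ be continuous. There are
$a\in\{0,\dots,K\}$ and $c\in\R^K$ such that every $y\in Y$ is the
component $y_a$ of some $(y_0,\dots,y_K)\in\mu^{-1}(c)$.
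\end{lemma}
\begin{proof}
Suppose not, and let $Z$ be the image of $\mu$. For each $c\in Z$ and
each $a$, choose $y(c,a)\in Y$ such that the compact set
$\{\mu(y_0,\dots,y_K):y_a=y(c,a)\}$ does not contain $c$. Let $O_c$ be
the complement of the union of these $K+1$ compact sets. The open sets
$O_c$ cover the compact set $Z$. So there is $\lambda>0$ such that every
subset of $Z$ of diameter at most $\lambda$ lies in some $O_c$.

For each $a$, consider the family $\mathcal Q_a$ of pairwise disjoint
closed cubes
\[
\lambda\Bigl(k+\tfrac a{K+1}(1,\dots,1)+\bigl[0,\tfrac K{K+1}\bigr]^K\Bigr),
\qquad k\in\Z^K.
\]
A point is missed by $\mathcal Q_a$ only if one of its coordinates,
divided by $\lambda$, lies in $(\frac{a-1}{K+1},\frac a{K+1})+\Z$. Each
of the $K$ coordinates can do so for at most one $a$. Hence the $K+1$
families together cover $\R^K$.

Only finitely many of the cubes $Q$ meet $Z$. For each of them choose
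$c(Q)$ with $Q\cap Z\subseteq O_{c(Q)}$. By Tietze's theorem there are
continuous maps $g_a:Z\to Y$ that are equal to $y(c(Q),a)$ on $Q\cap Z$
for each such $Q\in\mathcal Q_a$. By Brouwer's theorem, some
$\bar y=(y_0,\dots,y_K)$ satisfies $y_a=g_a(\mu(\bar y))$ for all $a$.
Now $\mu(\bar y)$ lies in a cube $Q$ of some family $\mathcal Q_a$, and
hence in $O_{c(Q)}$. But $y_a=y(c(Q),a)$, so $\mu(\bar y)\notin O_{c(Q)}$,
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmmain}]
Let $B$ be the directed tree of Theorem~\ref{thmdir}, with root $\rho$.
We take $K+1$ pairs of copies of $B$, and call their nodes \emph{types}:
\[
\Theta=\{0,\dots,K\}\times\{1,-1\}\times V(B).
\]
Put $A(\theta,\theta')=2$ if $\theta=(a,\epsilon,u)$ and
$\theta'=(a,\epsilon,u')$ with $u'$ a child of $u$. Put
$A(\theta,\theta')=1$ for all other pairs, including $\theta=\theta'$.

\emph{The tree.} We grow $G$ from a root $v$ of type $(0,1,\rho)$. Every
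node of depth less than $K$, of type $\theta$ say, is given children so
that, counting its parent, it has exactly $A(\theta,\theta')$ neighbors
of each type $\theta'$. This is possible because all entries of $A$ are
at least one. For $\bar y=(y_0,\dots,y_K)\in Y_B^{K+1}$, let
$\chi_{\bar y}$ give every node of type $(a,\epsilon,u)$ the feature
$\epsilon\,y_a(u)$.

Expressions can also be evaluated on the types themselves. The value
$f_{\bar y}(\theta)$ of an expression $f$ is defined as usual, with the
features just given and with
$(\Dm f)_{\bar y}(\theta)=\sum_{\theta'}A(\theta,\theta')f_{\bar y}(\theta')$.
Writing $S_f(\bar y)=\sum_{\theta\in\Theta}f_{\bar y}(\theta)$, this
rule reads
\begin{equation}\label{eqtypes}
(\Dm f)_{\bar y}(a,\epsilon,u)=S_f(\bar y)+
\sum_{u'\text{ child of }u}f_{\bar y}(a,\epsilon,u').
\end{equation}
By induction on $f$, the value of $f$ under $\chi_{\bar y}$ at a node of
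$G$ of type $\theta$ is $f_{\bar y}(\theta)$, provided the depth of the
node plus the nesting depth of $\Dm$ in $f$ is at most $K$. At the node
$v$ this applies to $e$ and to $z_n$, since both have cost less than $K$.

\emph{The network.} We claim that, for all $\bar y$ and $l$,
\[
(z_l)_{\bar y}(a,\epsilon,u)=\epsilon\,z_l(B)(y_a)(u).
\]
This is clear for $l=0$. If it holds for $z_l$, then it also holds for
each $m=\tau(rz_l)$, because $\tau$ is odd. The two copies in each pair
therefore cancel, and $S_m(\bar y)=0$. By \eqref{eqtypes} the identity
holds for $\Dm m$, and hence for $z_{l+1}$. In particular,
\begin{equation}\label{eqz}
z_n(G)(\chi_{\bar y})(v)=z_n[B](y_0).
\end{equation}

\emph{The expression.} Let $\mu(\bar y)\in\R^K$ list the numbers
$S_f(\bar y)$ for all occurrences $\Dm f$ in $e$, padded with zeros.
This map is continuous, so Lemma~\ref{lemfiber} gives us $a$ and $c$.
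Permuting the $K+1$ pairs preserves $A$, so $\mu$ is symmetric in
$y_0,\dots,y_K$. We may therefore assume $a=0$.

Obtain $e^*$ from $e$ by adding to each occurrence $\Dm f$ the
corresponding entry of $c$, as a constant. Then $\cost{e^*}=\cost e$.
Write $f^*$ for the part of $e^*$ that corresponds to a subexpression
$f$ of $e$. If $\mu(\bar y)=c$, then \eqref{eqtypes} and induction give
$f_{\bar y}(0,1,u)=f^*(B)(y_0)(u)$ for all $f$ and $u$. Thus
\begin{equation}\label{eqe}
e(G)(\chi_{\bar y})(v)=e^*[B](y_0)\qquad\text{whenever }\mu(\bar y)=c.
\end{equation}

Finally, let $y$ and $y'$ be given by Theorem~\ref{thmdir} for $e^*$.
Choose $\bar y,\bar y'\in\mu^{-1}(c)$ with $y_0=y$ and $y'_0=y'$. By
\eqref{eqz} and \eqref{eqe}, the feature maps $\chi_{\bar y}$ and
$\chi_{\bar y'}$ are as required.
\end{proof}

Together with Propositions~\ref{propnet} and~\ref{propupper}, the
theorem gives exact answers.

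\begin{corollary}\label{cormain}
Fix a profile $(w_1,\dots,w_n)$, and let $p$ be the maximum degree of
the tree in Theorem~\ref{thmmain}.
\begin{enumerate}
\item The worst-case cost of expressing an MPNN with this profile in
\MPplus{} is exactly $\prod_i(1+w_i)-1$. It is attained by the ReLU-MPNN
$T$ of Proposition~\ref{propnet}.
\item Both in MPLang and in \MPplus, the least cost of an expression $e$
is exactly $\prod_i(1+w_i)-1$ under each of the following requirements:
\begin{itemize}
\item $e$ is equivalent to $T$;
\item $|e-T|<1$ at all nodes of all graphs of degree at most $p$ with
features in $[-1,1]$;
\item on those same inputs, $e>0$ if and only if $T>0$.
\end{itemize}
\end{enumerate}
\end{corollary}
\begin{proof}
An expression that meets any of the three requirements takes different
values on inputs where $T$ is $1$ and $-1$. So the lower bounds follow
from Theorem~\ref{thmmain}. The upper bounds are given by
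Proposition~\ref{propupper} and by the MPLang expression $z_n$.
\end{proof}

The other common aggregation functions do not help either.

\begin{proposition}
Theorem~\ref{thmmain} remains true if $e$ may also take the mean, the
maximum and the minimum over neighbors, with $\cost e$ counting the
occurrences of all four aggregation operators.
\end{proposition}
\begin{proof}
We keep $G$ and adapt the definitions of $\mu$ and $e^*$. A node of
depth less than $K$ has neighbors of every type. So, on types, the
maximum of $f$ over neighbors is $\max_\theta f_{\bar y}(\theta)$
everywhere. This is a continuous symmetric function of $y_0,\dots,y_K$.
We use it as the entry of $\mu$ for that occurrence, and in $e^*$ we
replace the occurrence by the corresponding constant. Minima are treated
in the same way.

For a mean of $f$ we use the entry $S_f(\bar y)$, as for a sum. By the
construction of $B$, all its nodes of depth $j$ have the same number
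$N_j$ of children; put $N_j=0$ if there are no such nodes. In computing
$e^*[B]$, an occurrence lying inside $j$ sums or means is evaluated only
at nodes of depth $j$. So we may treat a mean in that position as a sum,
and divide the result by the constant $|\Theta|+N_j$. Now $e^*$ is an
\MPplus{} expression of cost at most $\cost e$ that satisfies
\eqref{eqe}, and we conclude as before.
\end{proof}

\section{Concluding remarks} \label{seconc}

For the networks with profile $(1,\dots,1)$, cost $n$ suffices over each
finite subset of $[-1,1]$, while cost $2^n-1$ is needed over the whole
interval. So the gap between MPNNs and MPLang is a property of the
numerical setting, and cannot be observed on colored graphs. To serve as
a compact notation for networks with real features, MPLang needs a way
to name and reuse subexpressions.

The passage from directed to undirected graphs in Section~\ref{secundir}
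used little about the network beyond the oddness of its operations. It
preserves the nesting of the summations in an expression, and may be of
use for other lower bounds.

The degree of our tree comes from a compactness argument, and we have
not estimated it. The proof needs a node to have more children than the
expression has messages. Is the cost still superpolynomial in the size
of the network on graphs of degree three?

Finally, the exact worst case is known only for \MPplus. In MPLang
itself, substitution translates $L$ layers of width $W$ at cost less
than $(2W)^L$. Our networks require $((W+2)/4)^{(L-1)/2}-1$, for odd
$L\ge3$ and $W=6,10,14,\dots$ The worst case is therefore
$W^{\Theta(L)}$, but the constant in the exponent remains open.

\end{document}
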